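# BORROWING FROM EXISTING INFORMATION THAT HAS SEEN THE DATA: SHARP LIMITS FOR ESTIMATING AND CLUSTERING TRENDS UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

Joint analyses of many diseases increasingly draw on information mined from publications. Methods for doing so guard against information that is wrong, but the publications may also have used some of the subjects now being analyzed. We determine how much can be borrowed safely when the information may depend in any way on an unidentified fraction $\rho$ of the subjects. The noise is Gaussian with known covariance. Given any two estimators, one of which uses the information, we construct a combination that respects a prescribed limit on the added squared error. It retains an explicit part of the gain when the information is in fact independent of the data. As the dimension grows, no method can guarantee more for all such pairs, when the estimator without information is more accurate than the raw data. In this sense some gain can be kept without harm exactly when the gain, in units of the raw-data risk, exceeds the odds $\rho/(1-\rho)$. None can be guaranteed once $\rho\ge1/2$. For assigning independent diseases to trend types, with finite-valued information on each disease, we obtain the exact asymptotic trade-off for each distribution of trends and information. For two balanced clusters it is explicit, and sufficient separation permits safe borrowing at any $\rho<1$.

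*Key words and phrases.* Clustering, data reuse, information incorporation, partial identification, sample overlap.

## 1. Introduction

Studies of hundreds of diseases often have few measurements per disease, and it is natural to supplement them with what is already known. Ma et al. (2024) cluster 405 prevalence trends from the Taiwan National Health Insurance Research Database (NHIRD) with the help of PubMed cooccurrence counts. As in Jiang, He and Zhang (2016), a fit that trusts the information is computed first and then given a tuned weight. The aim is to gain when the information is good and to lose nothing when it is bad. One reason they give for preferring the literature to correlations computed from their own data is that it avoids "using the same data twice."

That premise is hard to guarantee. Several thousand PubMed articles are themselves based on Taiwan's insurance claims (Sung, Hsieh and Hu (2020)), and similar overlap is a recognized hazard in genetic prediction (Wray et al. (2013)). Information that is merely wrong disagrees with the data and is exposed by validation. Information that has seen some of the subjects agrees with the data for the wrong reason. Validation rewards it, because held-out subjects are as likely as the others to have been seen. The shared subjects could be set aside if they were known, but often only a bound on their number is available.

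Several lines of work are related.

- Trading a gain under good prior information against a limit on harm goes back to Hodges and Lehmann (1952). The trade-off reappears for algorithms with predictions (Lykouris and Vassilvitskii (2021)).
- Green and Strawderman (1991) borrow safely from a biased estimator that is independent of the data. Chakraborty and Nandy (2026) study clustering assisted by a separate source sample.
- Bellec (2018), Bellec and Zhang (2021) and Peng (2026) combine or select affine or Lipschitz estimators computed from one sample. There the analyst knows how each candidate depends on the data.
- Lin and Sullivan (2009) correct meta-analyses for known overlap. Julier and Uhlmann (1997) combine unbiased estimates with known variances and unknown correlation.

The closest in aim is adaptive data analysis (Dwork et al. (2015), Russo and Zou (2020)), which bounds the bias caused by reuse through stability or mutual information. To our knowledge, none of these studies determines how much of a gain can be kept when the information is arbitrary and its dependence on the data is hidden.

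This study answers that question for Gaussian noise with known covariance. First, for squared error we give a computable procedure that applies to arbitrary estimators, including nonconvex fusion estimators with data-driven tuning (Theorem 3.1). Second, we prove a matching worst-case lower bound, which gives the threshold $\rho/(1-\rho)$ (Theorem 3.2 and Corollary 3.3). The bound persists if the analyst has individual records on a large number of subjects, and overlap cannot be replaced by mutual information (Propositions 3.4 and 3.5). Third, for cluster assignment with independent diseases and finite-valued information, we find the optimal asymptotic trade-off for each distribution (Theorems 4.1 and 4.2). Proofs are in the Supplementary Material below.

## 2. Data

### 2.1. Prevalence trends

Each of $n$ diseases has $p$ prevalence values or spline coefficients. Let $N=np$. We stack these quantities and standardize by their sampling covariance, obtaining a vector $Y$ with mean $\theta\in\mathbb R^N$ and identity covariance. We use the normalized inner product $\langle u,v\rangle=N^{-1}u^\top v$ and its norm $\|\cdot\|$, so the raw data have risk $E\|Y-\theta\|^2=1$.

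### 2.2. Existing information

Suppose that $Y$ averages independent Gaussian records, and let $Y'$ be the average over a fraction $\rho\in(0,1)$ of them. Then $Y'-Y$ is independent of $Y$ and has covariance $\lambda^{-1}I$, where
$$\lambda=\frac{\rho}{1-\rho}.$$
Seeing $Y'$ is therefore the same as seeing $\sqrt\lambda\,Y+\zeta$ with $\zeta$ standard normal. We allow the overlap to vary across coordinates and assume the following conditions.

(C1) $Y=\theta+Z$ with $Z\sim N(0,I_N)$.

(C2) The information $W$ is a measurable function of $\theta$, of $U=\Omega^{1/2}Y+\zeta$, and of randomness independent of $(Z,\zeta)$. Here $\zeta\sim N(0,I_N)$ is independent of $Z$, and $\Omega$ is a fixed positive semidefinite matrix.

(C3) $\operatorname{tr}\Omega\le\lambda N$ for some $\lambda>0$, and the largest eigenvalue of $\Omega$ is at most $N^{2/3}$.

The analyst sees $(Y,W)$ but knows neither $\Omega$ nor the function in (C2). The information can be a graph, an estimate or a text, and its dependence on $\theta$ allows any amount of real external knowledge. A common overlap $\rho$ corresponds to $\Omega=\lambda I$, which satisfies (C3) for large $N$. We call $W$ *independent* if (C2) holds with $\Omega=0$.

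## 3. Methods

Let $\delta_0(Y)$ be any estimator that ignores the information, and let $\delta_1(Y,W)$ be any estimator that uses it. Penalized fusion and the two-step estimator of Ma et al. (2024) are one such pair. Write
$$L_0=\|\delta_0(Y)-\theta\|^2,\qquad L_1=\|\delta_1(Y,W)-\theta\|^2 .$$

### 3.1. Validation by noise splitting

We start from a known device (Nemirovski (2000), Tian and Taylor (2018), Oliveira, Lei and Tibshirani (2024)). Draw $\xi\sim N(0,I_N)$ independently of everything else. With $\alpha=N^{-2/3}$, set
$$Y_1=Y+\sqrt\alpha\,\xi,\qquad Y_2=Y-\xi/\sqrt\alpha .$$
These vectors are independent, and $Y_2$ acts as a small held-out sample. Let $u$ be the unit vector along $\delta_1(Y_1,W)-\delta_0(Y_1)$, with $u=0$ if the two agree. Put $v=Y_1-\delta_0(Y_1)$ and
$$\hat L=\big(\|v\|^2-2\langle v,Y_1-Y_2\rangle+1\big)_+,\qquad \hat a=\langle u,Y_2-\delta_0(Y_1)\rangle .$$

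The statistic $\hat L$ estimates the loss of $\delta_0(Y_1)$. A step of length $t$ along $u$ changes that loss by $t^2-2tx$, where $x=\langle u,\theta-\delta_0(Y_1)\rangle$. With independent information, $\hat a$ estimates the best step $x$. With overlap it can be seriously biased.

### 3.2. An approach that allows for overlap

For $r\ge0$ and $|a|\le\sqrt r$, define
$$\ell(r,a)=\frac{ra-\sqrt{r\lambda(r+\lambda-a^2)}}{r+\lambda}.$$
For $r>0$ this is the smaller root $x$ of
$$\frac{x^2}{r}+\frac{(a-x)^2}{\lambda}=1. \tag{1}$$
It is the smallest true step compatible with baseline loss $r$ and apparent step $a$. The reason is that the bias of $\hat a$ comes from a vector of squared length at most about $\lambda$, which is nearly orthogonal to the error of $\delta_0$. The unit vector $u$ cannot be well aligned with both.

Choose a tolerated harm $h\in[0,\infty]$. For $0\le a\le\sqrt r$, let
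$$t_h(r,a)=\min\Big\{a,\ \ell(r,a)+\sqrt{\ell(r,a)^2+h}\Big\}.$$
The proposed estimator is
$$\hat\theta=\delta_0(Y_1)+t_h(\hat L,\bar a)\,u,\qquad \bar a=\min\big(\hat a_+,\sqrt{\hat L}\big). \tag{2}$$

### 3.3. Statistical properties

For $r_0,r_1\ge0$, define
$$F_h(r_0,r_1)=r_0+t^2-2ta,\qquad a=\sqrt{(r_0-r_1)_+},\quad t=t_h(r_0,a).$$
This function is continuous in $(r_0,r_1,h)$ and lies between $\min(r_0,r_1)$ and $r_0$.

**THEOREM 3.1.** *Suppose that (C1)–(C3) hold and $N\ge2$. Let $\delta_0,\delta_1$ be measurable, and put $M=1+(EL_0^2)^{1/2}$. There is an absolute constant $C$ such that, for every $\theta$,*
$$E\|\hat\theta-\theta\|^2\le EL_0+\min(h,\lambda)+CMN^{-1/6}. \tag{3}$$
*If $W$ is independent, then also*
$$E\|\hat\theta-\theta\|^2\le E\,F_h(L_0,L_1)+CMN^{-1/6}. \tag{4}$$

With $h=\infty$ the estimator does not involve $\lambda$. It then asymptotically matches the better of $\delta_0,\delta_1$ under independent information, and its harm is at most the odds of overlap.

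**THEOREM 3.2.** *Let $N\ge1$, $\lambda>0$ and $0\le r_1<r_0<1$. Assume (C1), and let*
$$\theta\sim N\Big(0,\frac{r_0}{1-r_0}I\Big),\qquad W\mid\theta\sim N\Big(\theta,\frac{r_0r_1}{r_0-r_1}I\Big),$$
*with $W$ independent. Then $\delta_0=E(\theta\mid Y)$ and $\delta_1=E(\theta\mid Y,W)$ have Bayes risks $r_0$ and $r_1$. There is information $W^*$ satisfying (C2) with $\Omega=\lambda I$ such that $(Y,W^*)$ has the law of $(Y,W)$. Moreover, for every $h\ge0$ and every possibly randomized estimator $\delta$,*
$$E\|\delta(Y,W^*)-\theta\|^2\le r_0+h\quad\Longrightarrow\quad E\|\delta(Y,W)-\theta\|^2\ge F_h(r_0,r_1).$$

In this example $L_j$ is distributed as $r_j\chi^2_N/N$. Averaging (3) and (4) over the prior gives the bounds $r_0+h+o(1)$ and $F_h(r_0,r_1)+o(1)$. Since $F_h$ is continuous in $h$, the two theorems match. Thus $F_h$ is the best asymptotic guarantee valid for all pairs of estimators whose losses concentrate at $r_1<r_0<1$.

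**COROLLARY 3.3.** *Let $0\le r_1<r_0<1$, and let $\gamma=r_0-r_1$ be the gain.*

*(a) $F_0(r_0,r_1)<r_0$ if and only if $\gamma>\lambda$.*

*(b) $F_0(r_0,r_1)=r_1$ if and only if $\gamma\ge4\lambda r_0/(r_0+\lambda)$.*

*(c) If $\gamma=\lambda$, then $F_h(r_0,r_1)=r_1$ if and only if $h\ge\lambda$.*

Part (a) shows that no harmless gain can be guaranteed when $\rho\ge1/2$. As $r_0\uparrow1$, the thresholds in (a) and (b) become $\rho/(1-\rho)$ and $4\rho$. For an intermediate case, take $\rho=0.1$, $r_0=0.5$ and $r_1=0.3$. The best harmless procedure attains risk about $0.344$, while insisting on $0.3$ exposes the analyst to risk about $0.594$.

The barrier in (a) needs no malicious source. When $\gamma\le\lambda$, the proof shows that the independent information is exactly mimicked by a rescaled, noisy copy of $Y'$.

Individual records do not remove the barrier when subjects are numerous.

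**PROPOSITION 3.4.** *In Theorem 3.2, fix $N$ and a rational $\rho$, with $\lambda=\rho/(1-\rho)$. Let $Y$ average $m$ records that are independent $N(\theta,mI)$ given $\theta$, where $\rho m$ is an integer. Suppose that $\delta_m$ sees all records and has Bayes risk at most $r_0+h$ whenever the information is a randomized function of $\theta$ and a fixed set of $\rho m$ records, whichever set that is. Then its Bayes risk under $W$ is at least $F_h(r_0,r_1)-o(1)$ as $m\to\infty$.*

Finally, leaking few bits is quite different from leaking few subjects.

**PROPOSITION 3.5.** *Let $\theta$ and $Y$ be as in Theorem 3.2, and let $k_N/\sqrt N\to\infty$. There is independent information $W$ under which the optimal Bayes risk tends to zero. There is also information $W^*$, with conditional mutual information $I(W^*;Y\mid\theta)\le k_N$ for large $N$, such that every estimator with Bayes risk at most $r_0+h$ under $W^*$ has Bayes risk at least $(\sqrt{r_0}-\sqrt h)_+^2$ under $W$.*

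By contrast, an overlap with $\lambda\le r_0/3$ can leak $\frac N2\log(1+\lambda)$ nats, and Corollary 3.3(b) still allows this entire gain to be kept.

### 3.4. Computation

Estimator (2) requires one run of each of $\delta_0$ and $\delta_1$ and $O(N)$ further operations. No derivatives are needed.

## 4. Clustering analysis

The lower bound above is a worst case over distributions of trends. We now ask what is possible for a given distribution, with $p$ and $\rho\in(0,1)$ fixed and $n\to\infty$. Assume (C1), (C2) with $\Omega=\lambda I$, and the following.

(C4) The trends $\theta_1,\dots,\theta_n$ are independent draws from an unknown law $G$ on a known compact set $\Theta\subset\mathbb R^p$. The information is $(W_1,\dots,W_n)$, with each $W_i$ in a fixed finite set.

(C5) Each disease receives one of finitely many labels $j$, at a cost $c(\theta_i,j)\in[0,1]$ that is continuous in $\theta_i$. Risk is the expected average cost.

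For example, $\Theta$ may be a union of disjoint compact sets $\Theta_j$ of trend shapes, with $c(\theta,j)=1\{\theta\notin\Theta_j\}$. The value $W_i$ may be the community of disease $i$ in a cooccurrence graph. It can depend on the shared data for all diseases.

Put $X_i=\theta_i+\rho(Y_i'-\theta_i)$, where $Y'=U/\sqrt\lambda$. A covariance calculation gives
$$X_i\mid\theta_i\sim N(\theta_i,\rho I_p),\qquad Y_i=X_i+\sqrt{1-\rho}\,Z_i'', \tag{5}$$
where the $Z_i''$ are independent standard normal vectors, independent of $(\theta,X,W)$. Condition (C2) says exactly that $W$ is a randomized function of $(\theta,X)$.

For a single disease, let $P$ be a law of $(\theta,X,W)$, with $Y$ generated as in (5). Let $r(P,d)$ be the risk of a randomized rule $d(y,w)$. Let $r_0(G)$ be the least risk of a rule that ignores $w$.

Given a law $Q$ of $(\theta,W)$ with first marginal $G$, let $P_Q$ be its extension in which $X$ and $W$ are independent given $\theta$. Let $\mathcal C(Q)$ consist of all laws with the same $(\theta,X)$ and $(X,W)$ marginals as $P_Q$. For $h\ge0$, define
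$$\Psi_h(Q)=\min\Big\{r(P_Q,d):\ \sup_{P\in\mathcal C(Q)}r(P,d)\le r_0(G)+h\Big\}. \tag{6}$$
Risk *under $Q$* means risk when the diseases are independent draws from $P_Q$.

**THEOREM 4.1.** *Assume (C1), (C2) with $\Omega=\lambda I$, (C4) and (C5).*

*(a) For every $n$ and $Q$, a procedure whose risk at $G$ is at most $r_0(G)+h$ for all permitted information has risk at least $\Psi_h(Q)$ under $Q$.*

*(b) There are procedures, not depending on $G$ or $Q$, whose risk is at most $r_0(G)+h+o(1)$ for all permitted information and at most $\Psi_h(Q)+o(1)$ under $Q$. Both remainders are uniform.*

*Also, $\Psi_{h'}(Q)\to\Psi_h(Q)$ as $h'\downarrow h$.*

The variable $X$ has the precision of a study $1/\rho$ times as large as the actual one. So overlap can exploit precisely the uncertainty about $\theta$ that would remain after that larger study. For separated clusters little remains.

Let $\phi_v$ be the $N(0,v)$ density, $\phi=\phi_1$, and $\Phi$ the standard normal distribution function.

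**THEOREM 4.2.** *In Theorem 4.1, let $\theta_i=(\mu z_i,0,\dots,0)$, where $\mu>0$ and the labels $z_i=\pm1$ are equally likely, and use the misclassification cost. Under $Q$, let $W_i=\pm1$ differ from $z_i$ with probability $\varepsilon\in[0,1/2)$ in each cluster. Put $k^*(x)=(1-\varepsilon)\phi_\rho(|x|+\mu)$ and*
$$g(t)=\int_0^t\{(1-\varepsilon)\phi(s+\mu)-\varepsilon\phi(s-\mu)\}\,ds,\qquad b(t)=2\int_0^t(k^**\phi_{1-\rho})(s)\,ds-g(t).$$
*Let $t_B=(2\mu)^{-1}\log\{(1-\varepsilon)/\varepsilon\}\in(0,\infty]$, and let $t^*$ be the largest $t\in[0,t_B]$ with $b(t)\le h$. Then*
$$\Psi_h(Q)=\Phi(-\mu)-g(t^*),$$
*and the minimum in (6) is attained by $\operatorname{sgn}(y_1+t^*w)$. In particular, $\Psi_0(Q)<r_0(G)=\Phi(-\mu)$ if and only if*
$$\frac{1-2\varepsilon}{1-\varepsilon}>4\,\Phi\Big(-\frac{\mu}{\sqrt\lambda}\Big). \tag{7}$$
*For fixed $\rho<1$ and $\varepsilon<1/2$, and all sufficiently large $\mu$, $\Psi_0(Q)$ equals the unconstrained Bayes risk under $Q$.*

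For $\varepsilon=0$, condition (7) is approximately $\mu^2>0.455\lambda$. It allows an overlap of up to about $69\%$ at $\mu=1$ and $90\%$ at $\mu=2$.

## 5. Discussion

Wrong information and recycled information call for different protection. Validation suffices for the first. The second requires a bound on the overlap, and Theorem 3.2 shows that in general this bound cannot be learned from the data and the information. It must come from knowing which cohorts the publications used. Given the bound, the apparent gain should be compared with the odds of overlap.

The results have limitations. They assume Gaussian noise with known covariance. The remainder $N^{-1/6}$ is not claimed to be optimal, and Theorem 4.1 gives no rate. Section 4 treats independent diseases and a specified set of trend types. We have conducted no numerical study, and we make no claim that overlap affected the findings of Ma et al. (2024).

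## SUPPLEMENTARY MATERIAL

Below, $C$ denotes an absolute constant that may change from line to line.

### S1. Proof of Theorem 3.1

**LEMMA S1.** *On the set $|a|\le\sqrt r$, the following hold.*

*(i) $\ell$ is nondecreasing and 2-Lipschitz in $a$, and 6-Lipschitz in $\sqrt r$.*

*(ii) If $|q|\le1$ and $a\le q\sqrt r+\sqrt{\lambda(1-q^2)}$, then $\ell(r,a)\le q\sqrt r$.*

*(iii) For $a\ge0$, the step $t=t_h(r,a)$ satisfies $t^2-2t\ell(r,a)\le\min(h,\lambda)$.*

*Proof.* By continuity, or directly, we may assume $r>0$. Write $s=\sqrt r$, $D=r+\lambda$ and $\Lambda=\sqrt{D-a^2}\in[\sqrt\lambda,\sqrt D]$. By (1), $|\ell|\le s$. Hence
$$\partial_a\ell=\frac rD+\frac{s\sqrt\lambda\,a}{D\Lambda}\in[0,2],\qquad |\partial_s\ell|=\frac{|2sa-\sqrt\lambda\Lambda-s^2\sqrt\lambda/\Lambda-2s\ell|}{D}\le6 .$$

For (ii), the function $x\mapsto x+\sqrt{\lambda(1-x^2/r)}$ is at most $a$ at $x=-s$ and at least $a$ at $x=qs$. It equals $a$ at some $x\le qs$, and that $x$ solves (1).

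For (iii), $t$ lies between the roots $\ell\pm\sqrt{\ell^2+h}$, which gives the bound $h$. By (1), $a^2-2a\ell=(a-\ell)^2-\ell^2\le\lambda$. Convexity in $t\in[0,a]$ gives the bound $\lambda$. ∎

*Step 1: preliminary estimates.* Assume $M<\infty$. The chi-square divergence of the law of $Y_1$ from that of $Y$ is $(1-\alpha^2)^{-N/2}-1\le CN^{-1/3}$. By Cauchy–Schwarz, whenever $0\le f(y)\le\|\delta_0(y)-\theta\|^2$,
$$|Ef(Y_1)-Ef(Y)|\le CMN^{-1/6}. \tag{8}$$

Let $e=\theta-\delta_0(Y_1)$, $L=\|e\|^2$ and $x=\langle u,e\rangle$. By (8), $EL\le CM$. Since $e=v-(Y_1-\theta)$,
$$|\hat L-L|\le2|\langle v,Y_2-\theta\rangle|+\big|1-\|Y_1-\theta\|^2\big| .$$
Given $Y_1$, the inner product is centered normal with variance $\|v\|^2(1+\alpha^{-1})/N$. Therefore
$$E|\hat L-L|\le CMN^{-1/6},\qquad E\hat L\le CM. \tag{9}$$
Put $\eta=|\sqrt{\hat L}-\sqrt L|$, so that $(\sqrt{\hat L}+\sqrt L)\eta=|\hat L-L|$. With $\hat t=t_h(\hat L,\bar a)$, the loss of (2) is $L+\hat t^2-2\hat tx$.

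*Step 2: the bias of validation.* Write
$$Y_2-\theta=V+\nu,\qquad V=\Omega^{1/2}\zeta,\qquad\nu=Z-\xi/\sqrt\alpha-\Omega^{1/2}\zeta .$$
The Gaussian vector $\nu$ is uncorrelated with both $Y_1$ and $U$, so it is independent of $(Y_1,W)$ and hence of $u$. Its covariance is $(1+\alpha^{-1})I+\Omega$, which gives $E\langle u,\nu\rangle^2\le3N^{-1/3}$.

Let $\bar e=e/\|e\|$, or a fixed unit vector if $e=0$. Since $V$ is independent of $Y_1$, we have $E\langle\bar e,V\rangle^2\le N^{-1/3}$. Also $E\|V\|\le\sqrt\lambda$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|V\|\le N^{-1/3}$. Thus
$$\eta_0=|\langle u,\nu\rangle|+|\langle\bar e,V\rangle|+(\|V\|-\sqrt\lambda)_+\quad\text{satisfies}\quad E\eta_0^2\le CN^{-1/3}.$$

Let $q=\langle u,\bar e\rangle$. Then $x=q\sqrt L$ and $\|u-q\bar e\|\le\sqrt{1-q^2}$, so
$$\hat a=x+\langle u,V\rangle+\langle u,\nu\rangle\le q\sqrt{\hat L}+\sqrt{\lambda(1-q^2)}+\eta+\eta_0 .$$

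*Step 3: proof of (3).* If $\hat a\le0$, then $\hat t=0$. Otherwise $\bar a\le\hat a$. Apply Lemma S1(ii) at $r=\hat L$ and $a=\max(\bar a-\eta-\eta_0,-\sqrt{\hat L})$, and then apply part (i). This gives
$$\ell(\hat L,\bar a)\le q\sqrt{\hat L}+2(\eta+\eta_0)\le x+3\eta+2\eta_0 .$$
In either case, part (iii) and $\hat t\le\sqrt{\hat L}$ yield
$$\hat t^2-2\hat tx\le\min(h,\lambda)+6|\hat L-L|+4\sqrt{\hat L}\,\eta_0 .$$
Take expectations and use (8), (9) and Cauchy–Schwarz.

*Step 4: proof of (4).* For independent $W$, the vector $Y_2$ is independent of $u$, so $E(\hat a-x)^2\le2N^{-1/3}$. Let $t_\circ=t_h(L,x_+)$. Lemma S1(i) gives $|\hat t-t_\circ|\le C(\eta+|\hat a-x|)$. Replacing $\hat t$ by $t_\circ$ changes the loss by at most $|\hat t-t_\circ|(\sqrt{\hat L}+3\sqrt L)$, whose expectation is at most $CMN^{-1/6}$.

Let $L'=\|\delta_1(Y_1,W)-\theta\|^2$. We claim that
$$L+t_\circ^2-2t_\circ x\le F_h(L,L').$$
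If $L'\ge L$, this follows from $0\le t_\circ\le x_+$. Otherwise $L'=L+w^2-2wx$ for some $w>0$, so $x\ge a:=\sqrt{L-L'}$. By monotonicity, $t:=t_h(L,a)\le t_\circ\le x$. Hence $t_\circ^2-2t_\circ x\le t^2-2tx\le t^2-2ta$, which proves the claim.

Since $0\le F_h(L,L')\le L$, applying (8) conditionally on $W$ gives (4). ∎

### S2. Proofs of the lower bounds

*Proof of Theorem 3.2.* Here $\delta_0=r_0Y$, and $e=\theta-r_0Y\sim N(0,r_0I)$ is independent of $Y$. Let $a=\sqrt{r_0-r_1}$ and
$$T(y,w)=\frac a{r_0}(w-r_0y).$$
Then $T(Y,W)$ is standard normal, independent of $Y$, and has covariance $aI$ with $e$. Hence $E(e\mid Y,W)=aT(Y,W)$, and $\delta_1$ has Bayes risk $r_0-a^2=r_1$.

Take any $x$ for which $s^2:=1-x^2/r_0-(a-x)^2/\lambda\ge0$. With a new standard normal vector $Z'$, set
$$T^*=\frac x{r_0}e+\frac{a-x}{\sqrt\lambda}\zeta+sZ',\qquad W^*=r_0Y+\frac{r_0}aT^* .$$
Substituting $e=\theta-r_0Y$ and $\zeta=U-\sqrt\lambda Y$ cancels $Y$:
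$$W^*=\frac xa\,\theta+\frac{r_0(a-x)}{a\sqrt\lambda}\,U+\frac{r_0s}a\,Z'. \tag{10}$$
So $W^*$ satisfies (C2). The vector $T^*=T(Y,W^*)$ is standard normal and independent of $Y$. Therefore $(Y,W^*)$ has the law of $(Y,W)$, but $E(e\mid Y,W^*)=xT^*$.

For any estimator, put $D=\delta-\delta_0$. We may assume $E\|D\|^2<\infty$. The quantities $t=E\langle D,T\rangle$ and $E\|D\|^2\ge t^2$ are the same in both models. Consequently
$$E\|\delta(Y,W)-\theta\|^2\ge r_0+t^2-2at,\qquad E\|\delta(Y,W^*)-\theta\|^2\ge r_0+t^2-2xt. \tag{11}$$
If the second risk is at most $r_0+h$, then $t\le x+\sqrt{x^2+h}$. Take $x=\ell(r_0,a)$ and minimize the first bound over such $t$. ∎

When $a^2\le\lambda$, one may take $x=0$, and (10) becomes $r_0Y'$ plus independent noise.

*Proof of Corollary 3.3.* Here $a^2=\gamma$ and $t_0=\min(a,2\ell_+)$. Squaring shows that $\ell>0$ if and only if $a^2>\lambda$, which is (a).

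Similarly, $2\ell\ge a$ if and only if $r_0\ge\lambda$ and $a^2(r_0+\lambda)\ge4r_0\lambda$. The second condition implies the first because $a^2\le r_0$. This gives (b).

In (c), $\ell=0$ and $t_h=\min(\sqrt\lambda,\sqrt h)$. ∎

*Proof of Proposition 3.4.* Use (10) with $\ell(r_0,a)<x<a$, so that $s>0$. Choose the shared set $\mathcal S$ uniformly at random, and let $\zeta=\sqrt\lambda(Y'-Y)$. Let $\mathcal R$ be the collection of records centered at $Y$. Then $(\mathcal R,\zeta)$ is independent of $(\theta,Y)$.

We use the device of Hoeffding (1952). Let $\tilde\zeta$ be computed from a second, independent set $\tilde{\mathcal S}$. Given both sets, $\zeta$ and $\tilde\zeta$ are jointly Gaussian, each standard normal, with cross-covariance
$$\lambda\Big\{\frac{|\mathcal S\cap\tilde{\mathcal S}|}{\rho^2m}-1\Big\}I,$$
which tends to zero in probability. Hence the conditional characteristic function of $\zeta$ given $\mathcal R$ converges in mean square, at each point, to the standard normal one.

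Because $s>0$, Fourier inversion and Scheffé's lemma apply to $(a-x)\zeta/\sqrt\lambda+sZ'$. They show that the law of $(\theta,Y,W^*,\mathcal R)$ is within $o(1)$, in total variation, of the law in which $\mathcal R$ is independent of the other three variables. Under $W$ this independence is exact.

Project $\delta_m$ onto the ball of radius $B$ about the origin. This adds at most $4E(\|\theta\|^2;\|\theta\|>B)$ to either risk, and it bounds the loss by the uniformly integrable variable $(B+\|\theta\|)^2$. Up to $o(1)$, the residuals $\mathcal R$ now act only as randomization, so (11) applies. Let $m\to\infty$, then $B\to\infty$, and then $x\downarrow\ell(r_0,a)$. ∎

*Proof of Proposition 3.5.* We use random coding (Shannon (1957)), and may assume $k_N=o(N)$. The variable $\iota=\log\{p(Y\mid\theta)/p(Y)\}$ has mean $-\frac N2\log(1-r_0)$ and variance $Nr_0$. Let $J=\lceil\exp(E\iota-k_N/2)\rceil$. Let $W$ list, in random order, $\theta$ and $J-1$ independent draws from the prior.

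Given $Y$, each false entry $\theta'$ has likelihood ratio $p(Y\mid\theta')/p(Y)$ with mean one. By Markov's and Chebyshev's inequalities, the entry nearest to $Y$ differs from $\theta$ with probability at most
$$P(\iota\le\log J+k_N/4)+e^{-k_N/4}\to0 .$$
Its loss is at most $4\|Z\|^2$, so its risk tends to zero.

Draw $W^*$ from the conditional law of $W$ given $Y$, independently of $\theta$ given $Y$. The ratio $p(Y\mid W)/p(Y)$ is the average of the $J$ likelihood ratios. By Jensen's inequality,
$$I(W^*;Y\mid\theta)\le I(W^*;Y)=I(W;Y)\le E\log(1+e^\iota/J)\le\log2+k_N/2+\sqrt N .$$

With $D=\delta-r_0Y$, the risk under $W^*$ equals $r_0+E\|D\|^2$. Thus $E\|D\|^2\le h$ in both models, and Minkowski's inequality completes the proof. ∎

### S3. Proof of Theorem 4.1

The argument combines the compound decision approach of Robbins (1951) with sets of couplings, as used in data combination (Ridder and Moffitt (2007)).

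*Part (a).* For $P\in\mathcal C(Q)$, draw the $W_i$ independently from $P(\cdot\mid\theta_i,X_i)$. This is permitted information, and the law of the independent pairs $(Y_i,W_i)$ does not depend on $P$.

Given a procedure, let $d(y,w)$ be the average over $i$ of the law of its $i$th label given $(Y_i,W_i)=(y,w)$. The same $d$ arises for every $P$. Since disease $i$ is independent of the others, the procedure has risk $r(P,d)$. So $d$ is feasible in (6), and (a) follows.

*Continuity.* Let $\mathcal P$ be the weakly compact set of laws of $(\theta,X,W)$ with $\theta\in\Theta$ and $X\mid\theta\sim N(\theta,\rho I)$. Metrize weak convergence by the transport distance with cost $\min(1,\text{distance})$.

Since $\rho<1$, the conditional expected cost of $d$ given $(\theta,X,W)$ is bounded and uniformly continuous, uniformly in $d$. Rules form a weak* compact metrizable set, and $r(P,\cdot)$ is weak* continuous. Hence $r$ is jointly continuous, $r_0$ is continuous, and the minimum in (6) is attained.

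We next show that $\Psi_h(Q)$ is lower semicontinuous in $(h,Q)$. Let $Q_k\to Q$ and $P\in\mathcal C(Q)$. It suffices to find $P_k\in\mathcal C(Q_k)$ converging to $P$, for then limits of feasible rules are feasible.

Take $(\theta,X,W)\sim P$. Draw $\theta_k$ from the first marginal of $Q_k$, independently of $(X,W)$ given $\theta$, so that $\theta_k\to\theta$ in probability. Put $X_k=X+\theta_k-\theta$. Then $(\theta_k,X_k)$ has the required law.

By continuity of translation in $L^1$, the law of $(X_k,W)$ converges in total variation to that of $(X,W)$. By Scheffé's lemma, so does the $(X,W)$ marginal of $P_{Q_k}$. These two laws have the same first marginal. A maximal coupling given $X_k$ therefore changes $W$, with probability tending to zero, into a $W_k$ with the required joint law. The law of $(\theta_k,X_k,W_k)$ is the desired $P_k$.

Lower semicontinuity and monotonicity in $h$ give the last assertion of the theorem.

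*Part (b).* Let $O(P)$ be the law of $(Y,W)$, and let $G_P$ be the law of $\theta$. Gaussian convolution is injective, so on $\mathcal P$ the law $O(P)$ determines the law of $(X,W)$, and hence $G_P$. Likewise, $O(P_Q)$ determines $Q$.

For $o\in O(\mathcal P)$, choose a rule $d_o$ as follows. If $o=O(P_Q)$ for some $Q$, take a minimizer in (6). Otherwise take a Bayes rule that ignores $w$. Every $P\in\mathcal P$ with $O(P)=o$ then satisfies
$$r(P,d_o)\le r_0(G_P)+h,\qquad\text{and}\qquad r(P,d_o)\le\Psi_h(Q)\ \text{ if }P=P_Q. \tag{12}$$

Fix $\eta>0$. There is $\epsilon_o>0$ such that (12) holds with slack $\eta$ whenever $O(P)$ is within $3\epsilon_o$ of $o$. Otherwise a convergent sequence of counterexamples would contradict (12), by the continuity properties just proved.

Cover $O(\mathcal P)$ by finitely many balls with centers $o_j$ and radii $\epsilon_{o_j}$. The procedure computes the empirical law $\hat O$ of the pairs $(Y_i,W_i)$. It finds the first $o_j$ within $2\epsilon_{o_j}$ of $\hat O$, taking $j=1$ if there is none, and applies $d_{o_j}$ to every disease.

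Let $\hat P$ be the empirical law of $(\theta_i,X_i,W_i)$. Its $(\theta,X)$ marginal approaches the true one in probability, uniformly in $G$ by tightness. Couple these two marginals optimally and carry $W$ along. This produces a random $P^\circ\in\mathcal P$ with $G_{P^\circ}=G$ whose distance from $\hat P$ tends to zero. Under $Q$ we may take $P^\circ=P_Q$.

Given $(\theta,X,W)$, the $Y_i$ are independent by (5). Hence the distance between $\hat O$ and $O(P^\circ)$ tends to zero in probability. So does the difference between $r(P^\circ,d_{o_j})$ and the average cost of $d_{o_j}$, for each of the finitely many $j$. These limits are uniform in $G$ and in the information.

With probability tending to one, a suitable $o_j$ therefore exists and the selected one is within $3\epsilon_{o_j}$ of $O(P^\circ)$. Both claimed bounds follow with remainder $\eta+o(1)$. Letting $\eta$ decrease sufficiently slowly with $n$ proves (b). ∎

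### S4. Proof of Theorem 4.2

The proposed rule uses only the first coordinate. Under the couplings used below for the lower bound, the other coordinates are independent noise. We may therefore take $p=1$.

For $P\in\mathcal C(Q)$ and each $x$, the $2\times2$ table of densities of $(z,W)$ at $X=x$ has the same margins as under $P_Q$. It is thus obtained by subtracting some $k(x)/2$ from both diagonal cells and adding it to both off-diagonal cells. The diagonal cells under $P_Q$ are $(1-\varepsilon)\phi_\rho(x\mp\mu)/2$, so $k\le k^*$. For $\tau\in[0,1]$, let $P_\tau\in\mathcal C(Q)$ correspond to $k=\tau k^*$. Then $P_\tau=(1-\tau)P_Q+\tau P_1$.

Put $\tilde k=k*\phi_{1-\rho}$ and $s=-wy$. At $(Y,W)=(y,w)$, the density of $\{z=w\}$ exceeds that of $\{z=-w\}$ by $g'(s)/2-\tilde k(y)$. The rule $d_t=\operatorname{sgn}(y+tw)$ follows $w$ exactly when $s<t$. For $t\ge0$, therefore,
$$r(P,d_t)=\Phi(-\mu)-g(t)+\int_{-t}^t\tilde k\ \le\ \Phi(-\mu)+b(t),$$
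with equality at $P_1$. So $d_{t^*}$ is feasible and has the stated risk.

For optimality, let $\Gamma_\tau(s)=g'(s)/2-\tau\tilde k^*(s)$, so that $b'=-2\Gamma_1$. We have
$$\frac{\Gamma_\tau(s)}{\phi(s+\mu)}=\frac{1-\varepsilon-\varepsilon e^{2\mu s}}2-\tau(1-\varepsilon)\,E\big\{\min(1,e^{2\mu X/\rho})\mid Y=s,\ z=-1\big\}.$$
The conditional law of $X$ here is $N\big(\rho s-(1-\rho)\mu,\ \rho(1-\rho)\big)$. The ratio is therefore strictly decreasing in $s$ when $\tau>0$.

If $t^*=t_B$, then $d_{t^*}$ is the Bayes rule under $Q$ and is optimal. Otherwise $b(t^*)=h$ and $b'(t^*)\ge0$, so $\Gamma_1(t^*)\le0<\Gamma_0(t^*)$. Choose $\tau\in(0,1]$ with $\Gamma_\tau(t^*)=0$. Since $\tilde k^*$ is even, $d_{t^*}$ is the almost everywhere unique Bayes rule under $P_\tau$. Every feasible rule does at least as well as $d_{t^*}$ under $P_1$. If it also does at least as well under $P_Q$, it is Bayes under $P_\tau$ and equals $d_{t^*}$. This proves the formula for $\Psi_h$.

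For $h=0$, the monotonicity above shows that $t^*>0$ if and only if $\Gamma_1(0)>0$. Now $g'(0)=(1-2\varepsilon)\phi(\mu)$ and
$$\tilde k^*(0)=2(1-\varepsilon)\phi(\mu)\,P(X>0\mid Y=0,\ z=-1)=2(1-\varepsilon)\phi(\mu)\,\Phi(-\mu/\sqrt\lambda).$$
This gives (7).

Finally, $b(t_B)\le2\Phi(-\mu/\sqrt\rho)-g(t_B)$. As $\mu\to\infty$, Mills' ratio gives
$$\frac{g(t_B)}{\Phi(-\mu)}\to1-2\sqrt{\varepsilon(1-\varepsilon)}>0,\qquad\frac{\Phi(-\mu/\sqrt\rho)}{\Phi(-\mu)}\to0 .$$
So $b(t_B)<0$ for large $\mu$, and then $t^*=t_B$. ∎

## REFERENCES

BELLEC, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49** 1864–1903.

CHAKRABORTY, A. and NANDY, S. (2026). Transfer learning in high-dimensional clustering: Minimax thresholds and applications in single-cell data. arXiv:2607.25031.

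DWORK, C., FELDMAN, V., HARDT, M., PITASSI, T., REINGOLD, O. and ROTH, A. (2015). The reusable holdout: Preserving validity in adaptive data analysis. *Science* **349** 636–638.

GREEN, E. J. and STRAWDERMAN, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* **86** 1001–1006.

HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Stat.* **23** 396–407.

HOEFFDING, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Stat.* **23** 169–192.

JIANG, Y., HE, Y. and ZHANG, H. (2016). Variable selection with prior information for generalized linear models via the prior LASSO method. *J. Amer. Statist. Assoc.* **111** 355–376.

JULIER, S. J. and UHLMANN, J. K. (1997). A non-divergent estimation algorithm in the presence of unknown correlations. In *Proceedings of the American Control Conference* 2369–2373.

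LIN, D.-Y. and SULLIVAN, P. F. (2009). Meta-analysis of genome-wide association studies with overlapping subjects. *Am. J. Hum. Genet.* **85** 862–872.

LYKOURIS, T. and VASSILVITSKII, S. (2021). Competitive caching with machine learned advice. *J. ACM* **68** Art. 24.

MA, C., LIN, C., XUE, Y., ZHANG, S., ZHANG, Q. and MA, S. (2024). Information-incorporated clustering analysis of disease prevalence trends. *Ann. Appl. Stat.* **18** 1035–1050.

NEMIROVSKI, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics. Lecture Notes in Math.* **1738** 85–277. Springer, Berlin.

OLIVEIRA, N. L., LEI, J. and TIBSHIRANI, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* **18**.

PENG, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

RIDDER, G. and MOFFITT, R. (2007). The econometrics of data combination. In *Handbook of Econometrics* **6B** 5469–5547. Elsevier, Amsterdam.

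ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proc. Second Berkeley Symp. Math. Statist. Probab.* 131–148.

RUSSO, D. and ZOU, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inf. Theory* **66** 302–323.

SHANNON, C. E. (1957). Certain results in coding theory for noisy channels. *Inf. Control* **1** 6–25.

SUNG, S.-F., HSIEH, C.-Y. and HU, Y.-H. (2020). Two decades of research using Taiwan's National Health Insurance claims data: Bibliometric and text mining analysis on PubMed. *J. Med. Internet Res.* **22** e18457.

TIAN, X. and TAYLOR, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46** 679–710.

WRAY, N. R., YANG, J., HAYES, B. J., PRICE, A. L., GODDARD, M. E. and VISSCHER, P. M. (2013). Pitfalls of predicting complex traits from SNPs. *Nat. Rev. Genet.* **14** 507–515.
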